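\documentclass[oneside,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sc Proof. }}{\hfill$\Box$\medskip}

\newcommand{\fa}{\mathcal{F}}
\newcommand{\tr}{\mathcal{T}}
\newcommand{\un}{\mathcal{U}}
\newcommand{\HB}{\mathcal{HB}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\wfs}{\mathit{wfs}}
\newcommand{\kk}{\mathit{kk}}
\newcommand{\sem}{\mathit{sem}}

\title{A Short Proof that Hypothesis Founded Semantics Yields the
Well-Founded and Kripke-Kleene Semantics of Datalog Programs with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loyer, Spyratos and Stamate gave logic programs a semantics that depends on a
hypothesis, that is, on a choice of default truth values. Their main theorem
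says that, for Datalog programs with negation, the everywhere false hypothesis
yields the well-founded semantics and the everywhere underdefined hypothesis
yields the Kripke-Kleene semantics. We give a short, self-contained proof under
their conventions: facts count as rules, and the Kripke-Kleene operator leaves
atoms without rules undefined. Below the well-founded model, one step of their
construction for the false hypothesis is exactly one step of the well-founded
operator. A single induction then proves, for both hypotheses, that the
construction converges and has the stated limit.
\end{abstract}

\section{Introduction}

A server that integrates data from several sources often has to act on
incomplete information. In the framework of Loyer, Spyratos and Stamate
\cite{lss,lssj}, it has a set $F$ of facts, a set $R$ of rules, and a
\emph{hypothesis} $H$ that proposes values for the atoms. It adopts those
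proposals that agree with the facts and that the rules confirm.

\begin{example}
{\normalfont
Two suppliers vouch for each other. A parcel from the first has arrived, and it
must be inspected unless that supplier is trusted:
\[
\begin{array}{ll}
\mbox{trusted}(1) \leftarrow \mbox{trusted}(2), \qquad &
\mbox{arrived} \leftarrow, \\
\mbox{trusted}(2) \leftarrow \mbox{trusted}(1), &
\mbox{inspect} \leftarrow \mbox{arrived} \wedge \neg\,\mbox{trusted}(1).
\end{array}
\]
A server that assumes nothing learns only that the parcel has arrived. Suppose
instead that it proposes the value false for every atom. The rules confirm the
proposal that neither supplier is trusted, so the server adopts it. In the next
round it derives that the parcel must be inspected.
}
\end{example}

The largest part of $H$ that passes this test is the \emph{support}
$s^H_{\langle F,R\rangle}$. With $T_R$ the operator that applies the rules once,
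the $H$-founded semantics is the limit of the sequence
\[
F_0=F,\qquad F_{n+1}=T_R(F_n)\oplus s^H_{\langle F_n,R\rangle},
\]
where $\oplus$ accumulates information. The main theorem of \cite{lss}
(Theorem~2 there) identifies this limit for a Datalog program with negation,
whose facts are counted among its rules:
\begin{itemize}
\item the everywhere false hypothesis gives the well-founded semantics
\cite{vrs};
\item the everywhere underdefined hypothesis gives the Kripke-Kleene semantics
\cite{kk}, in the version where atoms without rules stay undefined.
\end{itemize}

The route taken in \cite{lss} starts with three general results: supports exist
(Lemma~2), they are compatible with immediate consequences (Lemma~3), and the
sequence $(F_n)$ increases (Proposition~2). The limit is then compared with the
well-founded model by two inclusions, each with a case analysis on truth values
and rule bodies. Such a comparison of fixpoints needs care, because the map
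taking $F_n$ to $F_{n+1}$ is not monotone (Example~\ref{ex:loop}).

We need neither the three general results nor the two inclusions. We work only
with subsets of the well-founded model. There the requirement that assumptions
agree with the facts holds automatically, and the step map for the false
hypothesis is the well-founded operator. It follows that $F_n$ lies between
stages $n$ and $n+1$ of the classical iteration. This one statement shows that
the sequence exists, increases and has the right limit, and the same induction
handles the Kripke-Kleene case. We also prove the one classical fact required,
the consistency of the well-founded model, so the argument rests on no quoted
result.

The link between assumptions of falsity and unfounded sets is not ours. It is
remarked without proof in \cite{lss}. The closest later work is that of Loyer
and Straccia \cite{ls}, who generalize the greatest unfounded set to a support
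over bilattices, and characterize the well-founded semantics by adding that
support to the Kripke-Kleene operator; arbitrary defaults are treated in
\cite{awa}. Their support is defined through the knowledge ordering and does not
impose the compatibility condition of \cite{lss}, so it gives a different
operator. Our Proposition~\ref{prop:step} is the corresponding identity for the
original support. Unfounded sets are also described by evaluating bodies after
making the set false in \cite{dv} and \cite{acflp}. What we contribute is the
shorter route to the theorem. References to numbered results and to proofs of
Loyer, Spyratos and Stamate are to the arXiv text \cite{lss}; we have not
examined the proofs in \cite{lssj} or \cite{awa}.

Section~2 sets up the two classical semantics. Section~3 computes the support of
the false hypothesis, and Section~4 proves the theorem. Section~5 comments on
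the conventions.

\section{Preliminaries}

\subsection{Three-valued logics}

Throughout, $P$ is an instantiated Datalog program with negation. Thus $P$ is a
finite set of clauses $A\leftarrow B$ over a finite Herbrand base $\HB$, where
the head $A$ is an atom and the body $B$ is a set of literals. The head of a
clause with empty body is a \emph{fact}. We write $\Head$ for the set of all
heads.

We put $\neg\neg A=A$ and $\neg S=\{\neg L \mid L\in S\}$. A set $I$ of literals
is \emph{consistent} if $I\cap\neg I=\emptyset$. For any set $I$ of literals,
consistent or not, a body $B$ is \emph{true in} $I$ if $B\subseteq I$, and
\emph{false in} $I$ if $\neg L\in I$ for some $L\in B$. Both properties persist
when $I$ grows.

\subsubsection{Well-founded semantics}

Let $T_P(I)$ be the set of heads of clauses whose body is true in $I$. A set $X$
of atoms is \emph{unfounded} with respect to $I$ if every clause with head in
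$X$ has a body literal $L$ with $\neg L\in I$ or $L\in X$. In other words,
\begin{equation}\label{eq:unf}
\mbox{every clause with head in $X$ has a body that is false in $I\cup\neg X$.}
\end{equation}
This condition is preserved by taking unions of sets $X$ and by enlarging $I$.
So there is a greatest unfounded set $U_P(I)$, and the operator
\[
W_P(I)=T_P(I)\cup\neg U_P(I)
\]
is monotone on sets of literals. The sets $W_P^n(\emptyset)$ therefore increase
and become constant at the least fixpoint of $W_P$. This fixpoint is the
\emph{well-founded semantics} $\wfs(P)$. The following fact is due to Van
Gelder, Ross and Schlipf \cite{vrs}.

\begin{lemma}\label{lem:cons}
The set $\wfs(P)$ is consistent.
\end{lemma}

\begin{proof}
Write $I_n=W_P^n(\emptyset)$. If the lemma fails, choose a literal $L$ and
indices $k,n$ with $L\in I_k$, $\neg L\in I_n$ and $k+n$ least. Then
$k,n\geq 1$, and by symmetry we may assume that $L$ is an atom. Since
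$L\in T_P(I_{k-1})$, some clause with head $L$ has a body $B\subseteq I_{k-1}$.
Since $L\in U_P(I_{n-1})$, this body is false in
$I_{n-1}\cup\neg U_P(I_{n-1})\subseteq I_n$, by (\ref{eq:unf}). So some
$L'\in I_{k-1}$ has $\neg L'\in I_n$, contradicting minimality.
\end{proof}

\subsubsection{Kripke-Kleene semantics}

Let $N_P(I)$ be the set of atoms $A\in\Head$ such that every clause with head
$A$ has a body that is false in $I$. The Kripke-Kleene operator, in the form
used in \cite{lss}, is
\[
\Phi_P(I)=T_P(I)\cup\neg N_P(I).
\]
It is monotone. It also preserves consistency, since no body is both true and
false in a consistent set. The sets $\Phi_P^n(\emptyset)$ are thus consistent
and increasing, and their final value is the \emph{Kripke-Kleene semantics}
$\kk(P)$.

\subsection{Multi-valued logics}

In \cite{lss}, truth values range over a bilattice $\mathcal B$ with negation
\cite{bilat}. We use only the following features of $\mathcal B$. It has a truth
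ordering, with meet $\wedge$, join $\vee$, bottom $\fa$ and top $\tr$. It has a
knowledge ordering, with join $\oplus$ and bottom $\un$ (``underdefined''). The
values $\fa,\un,\tr$ are distinct, and negation exchanges $\fa$ and $\tr$ and
fixes $\un$.

To view $P$ as a Fitting program $\langle F,R\rangle$, one merges the clauses
that share a head. For each $A\in\Head$, the set $R$ contains the single rule
\[
A\leftarrow\beta_A,\qquad\mbox{where}\quad
\beta_A=\bigvee_{(A\leftarrow B)\in P}\ \bigwedge_{L\in B}L,
\]
and an empty conjunction is $\tr$. As in the proof of \cite[Theorem~2]{lss}, the
whole program is written in this form, facts included. The initial
interpretation $F$ gives the value $\tr$ to some or all of the facts of $P$, or
to none, and $\un$ to every other atom. The choice will not matter.

\section{Hypothesis Testing}

The definitions in this section and the next are those of \cite{lss}.

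\subsection{Interpretations}

An \emph{interpretation} is a map $I:\HB\to\mathcal B$, extended to formulas by
the operations of $\mathcal B$. It is \emph{defined} at $A$ if $I(A)\neq\un$.
Two interpretations are \emph{compatible} if they agree wherever both are
defined. We call $I$ a \emph{part} of $J$, and write $I\leq J$, if $J$ agrees
with $I$ wherever $I$ is defined. The restriction $I_{/S}$ equals $I$ on $S$ and
$\un$ elsewhere.

We identify an interpretation $I$ with values in $\{\fa,\un,\tr\}$ with the
consistent set $\{A \mid I(A)=\tr\}\cup\{\neg A \mid I(A)=\fa\}$. For such
interpretations $\leq$ is inclusion. Two of them are compatible exactly when
their union is consistent, and in that case their pointwise sum $\oplus$ is
their union.

\begin{definition}[Immediate consequences]
If $A\in\Head$ and $J(\beta_A)$ has the same value $\alpha$ for all
interpretations $J\geq I$, then $T_R(I)(A)=\alpha$. In all other cases
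$T_R(I)(A)=\un$.
\end{definition}

The next observation also occurs in the proof of \cite[Theorem~2]{lss}.

\begin{lemma}\label{lem:phi}
If $I$ is a consistent set of literals, then $T_R(I)=\Phi_P(I)$.
\end{lemma}

\begin{proof}
Both sides are $\un$ outside $\Head$. If $A\in T_P(I)$, then some disjunct of
$\beta_A$ is $\tr$ under every $J\geq I$, so $T_R(I)(A)=\tr$. If $A\in N_P(I)$,
then all disjuncts are $\fa$ under every $J\geq I$, so $T_R(I)(A)=\fa$. For any
other $A\in\Head$, each disjunct is $\fa$ or $\un$ under $I$, and at least one
is $\un$. Then $I(\beta_A)=\un$, and taking $J=I$ shows that $T_R(I)(A)=\un$.
\end{proof}

\subsection{The Support of a Hypothesis}

A \emph{hypothesis} is any interpretation. The everywhere false hypothesis is
$H_\fa=\neg\HB$, and the everywhere underdefined hypothesis is
$H_\un=\emptyset$.

\begin{definition}[Soundness and support]
A hypothesis $H$ is \emph{sound} for $\langle I,R\rangle$ if it is compatible
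with $I$ and $H_{/\Head}\leq T_R(I\oplus H)$. The \emph{support}
$s^H_{\langle I,R\rangle}$ is the $\leq$-greatest part of $H$ that is sound for
$\langle I,R\rangle$.
\end{definition}

We do not assume that supports exist, but exhibit each one that we use. The
support of $H_\un$ is always $\emptyset$, since this is its only part and it is
sound. For $H_\fa$ we have the following.

\begin{proposition}\label{prop:step}
If $I\subseteq\wfs(P)$, then
\[
s^{H_\fa}_{\langle I,R\rangle}=\neg U_P(I)
\qquad\mbox{and}\qquad
T_R(I)\oplus s^{H_\fa}_{\langle I,R\rangle}=W_P(I).
\]
\end{proposition}

\begin{proof}
By monotonicity $W_P(I)\subseteq\wfs(P)$, so $I\cup W_P(I)$ is consistent by
Lemma~\ref{lem:cons}.

The parts of $H_\fa$ are the sets $\neg X$ with $X\subseteq\HB$. By
Lemma~\ref{lem:phi}, $\neg X$ is sound for $\langle I,R\rangle$ if and only if
\[
I\cup\neg X \mbox{ is consistent}
\qquad\mbox{and}\qquad
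X\cap\Head\subseteq N_P(I\cup\neg X).
\]
The second condition is (\ref{eq:unf}): it says that $X$ is unfounded with
respect to $I$. It implies the first, because it gives
$\neg X\subseteq W_P(I)$. Hence the greatest sound part is $\neg U_P(I)$.

Finally, $N_P(I)$ satisfies (\ref{eq:unf}), so $N_P(I)\subseteq U_P(I)$.
Lemma~\ref{lem:phi} now gives $T_R(I)\cup\neg U_P(I)=W_P(I)$. This union is
consistent, so it equals the sum $\oplus$.
\end{proof}

\begin{example}\label{ex:loop}
{\normalfont
The assumption on $I$ cannot simply be dropped. Let $P=\{p\leftarrow p\}$, so
that $\wfs(P)=\{\neg p\}$. For $I=\{p\}$ we have $U_P(I)=\{p\}$, but the support
of $H_\fa$ is empty, because $\{\neg p\}$ is incompatible with $I$. The map
$I\mapsto T_R(I)\oplus s^{H_\fa}_{\langle I,R\rangle}$ sends $\emptyset$ to
$\{\neg p\}$ and $\{p\}$ to $\{p\}$. So it is not monotone, and it has a
fixpoint that is not a fixpoint of $W_P$.
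}
\end{example}

\section{Hypothesis Founded Semantics}

\begin{definition}[$H$-founded semantics]
Given a hypothesis $H$, put
\[
F_0=F,\qquad F_{n+1}=T_R(F_n)\oplus s^H_{\langle F_n,R\rangle}.
\]
The limit of this sequence is denoted by $\sem^H_P$.
\end{definition}

\begin{theorem}[Loyer, Spyratos and Stamate]\label{thm:main}
Let $P$ be a Datalog program with negation, presented as $\langle F,R\rangle$ as
in Section~2.2. For $H=H_\fa$ and for $H=H_\un$, the sequence $(F_n)$ is well
defined, increasing and eventually constant. Its limits are:
\begin{enumerate}
\item $\sem^{H_\fa}_P=\wfs(P)$;
\item $\sem^{H_\un}_P=\kk(P)$, with $\kk(P)$ as in Section~2.1.2.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\Gamma,M)$ be $(W_P,\wfs(P))$ if $H=H_\fa$, and $(\Phi_P,\kk(P))$ if
$H=H_\un$. In both cases $\Gamma$ is monotone, and the sets
$\Gamma^n(\emptyset)$ increase to $M$ in finitely many steps. Moreover,
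\begin{equation}\label{eq:step}
T_R(I)\oplus s^H_{\langle I,R\rangle}=\Gamma(I)
\qquad\mbox{for all } I\subseteq M.
\end{equation}
This is Proposition~\ref{prop:step} in the first case. In the second it is
Lemma~\ref{lem:phi}, since the support is empty.

We show by induction that $F_n$ is defined and satisfies
\begin{equation}\label{eq:sandwich}
\Gamma^n(\emptyset)\subseteq F_n\subseteq\Gamma^{n+1}(\emptyset).
\end{equation}
For $n=0$ this holds because $F\subseteq T_P(\emptyset)$. If it holds for $n$,
then $F_n\subseteq M$, so $F_{n+1}=\Gamma(F_n)$ by (\ref{eq:step}). Applying
$\Gamma$ to (\ref{eq:sandwich}) gives the claim for $n+1$.

By (\ref{eq:sandwich}), $F_n\subseteq\Gamma^{n+1}(\emptyset)\subseteq F_{n+1}$
for all $n$, and $F_n=M$ as soon as $\Gamma^n(\emptyset)=M$.
\end{proof}

\section{Concluding remarks}

The proof compares the computations as well as their limits. By
(\ref{eq:sandwich}), for either hypothesis the sequence $(F_n)$ is never behind
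the classical iteration and never more than one step ahead. When $F=\emptyset$
the two agree at every stage.

Some provision for keeping the facts is necessary, since $T_R$ forgets atoms
that head no rule. For instance, $F=\{p\}$ and $R=\emptyset$ would give
$F_1=\emptyset$ and $F_2=\{\neg p\}$ under $H_\fa$. Instead of counting the
atoms of $F$ among the rules, one may delete their rules from $R$, obtaining
$R'$, and add $F$ back at each step. This produces the same sequence. Indeed,
for consistent $I\supseteq F$ we have $T_R(I)=F\oplus T_{R'}(I)$. Also, a set
$\neg X$ compatible with $I$ has $X\cap F=\emptyset$, so its soundness is the
same for $R$ and for $R'$.

Finally, the Kripke-Kleene operator is often defined so that atoms without
clauses become false. To obtain that version, add the rule $A\leftarrow\fa$ to
$R$ for each such atom. This amounts to replacing $\Head$ by $\HB$ throughout
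and reading an empty disjunction as $\fa$, and all the proofs above apply
unchanged.

\end{document}
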